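# The attainable accuracy of the generalized LSQR algorithm with inexact inner solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized LSQR (gLSQR) algorithm applies a weighted pseudoinverse to a vector by running LSQR on an operator $\mathcal A$. Each step requires an inner solve with a matrix $G$. We determine, up to absolute constants, the worst-case relative $G$-norm error of the best iterate when the inner solves have relative residual at most $\tau$ and all other operations are exact. The worst case is over all such inner solutions and all problems, of any dimension, with $\kappa(G)\le\chi$ and $\kappa(\mathcal A)\le\kappa$, where $\chi\ge3$ and $\kappa\ge6$. For consistent problems the error has order $\min\{1,\tau\chi^{1/2}\kappa^{3/2}\}$, and the conjugate gradient inner solver attains it. For arbitrary right-hand sides it has order $\xi\ln(1/\xi)$ when $\xi=\tau\chi^{1/2}\kappa^2$ is small, so no dimension-independent bound is linear in $\tau$. We obtain the complete transition between these cases as the optimal residual varies. We also show that, for an inconsistent problem with $\mathcal N(\mathcal A)\ne\{\mathbf0\}$, a single arbitrarily small inner error can make the iterates diverge.

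**Key words.** weighted pseudoinverse, generalized LSQR, inner-outer iteration, attainable accuracy, lower bounds

## 1. Introduction

For $A\in\mathbb R^{m\times n}$ and weights $M$, $L$, the generalized least squares (GLS) problem is
$$
\min_{x}\|Lx\|_2\quad\text{s.t.}\quad\|M(Ax-b)\|_2=\min. \tag{1.1}
$$
Its minimum 2-norm solution is $x^\dagger=A_{ML}^\dagger b$, where $A^\dagger_{ML}$ is the weighted pseudoinverse of Eldén [4]. Li [10] identified $x^\dagger$ with the minimum norm least squares solution for an operator $\mathcal A$ whose domain carries the inner product of $G=A^\top M^\top MA+L^\top L$. Applying LSQR [15] to $\mathcal A$ gives the gLSQR algorithm, which has since been used for equality constrained least squares [11].

Every step of gLSQR applies $G^\dagger$, and for large problems this is done by an inner iteration with a tolerance $\tau$. The convergence theorem of [10] assumes $\tau=0$. In an experiment with $\tau>0$, Li observed a final error of order $\tau$. He suggested that it depends on both $\tau$ and $\kappa(G)$, and left the question open [10, Section 5].

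Several related problems have been analyzed. Inexact Krylov theory bounds the gap between true and computed residuals by quantities generated during the run [16, 18]. Golub and Ye studied inexact preconditioning of the conjugate gradient (CG) method [5], and Jiránek and Rozložník bounded the attainable accuracy of segregated saddle point solvers [7]. The closest works are [3] and [9]. Darrigrand, Dumitrasc, Kruse and Rüde [3] study, mainly by experiment, inexact inner solves in Arioli's generalized Golub–Kahan method [1]. Li [9] proves backward error bounds for a reorthogonalized joint bidiagonalization with inexact inner solves. A fully orthogonalized inexact Golub–Kahan process is developed in [2]. To our knowledge, none of this work gives matching upper and lower bounds on the forward error of gLSQR. One difficulty is that its short recurrences lose orthogonality. Another is that the iterates drift into $\mathcal N(\mathcal A)$, where the residual cannot detect the error.

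In this paper we settle the worst-case form of the question. Let $\chi\ge3$, $\kappa\ge6$ and $\mu\ge0$ bound $\kappa(G)$, $\kappa(\mathcal A)$ and the relative optimal residual, respectively. Put $\delta=\tau\sqrt\chi$. The worst-case relative $G$-norm error of the best iterate has the following order, capped at one. Here $\Lambda$ is the factor defined in (2.2), which behaves like $\ln(1/\tau)$ as $\tau\to0$.

| Residual bound | Order of the error |
|---|---|
| $\mu=0$ | $\delta\kappa^{3/2}$ |
| $0<\mu\le1/\kappa$ | $\delta\kappa^{3/2}+\delta\kappa^{5/2}\mu\Lambda$ |
| $1/\kappa\le\mu\le1$ | $\delta\kappa^2\sqrt\mu\,\Lambda$ |
| $\mu\ge1$ | $\delta\kappa^2\Lambda$ |

Thus $\tau$ and $\kappa(G)$ alone do not control the error, and the logarithm cannot be removed for inconsistent problems. The upper bound needs no reorthogonalization. It is achieved by a stopping rule that uses the above bounds together with $\|\mathcal A\|$ and $\|x^\dagger\|_G$. The lower bounds come from explicit problems and hold for every iterate, so no stopping rule improves the order. All results concern gLSQR with a fixed inner tolerance and ignore rounding errors.

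Section 2 describes the inexact algorithm and its basic identities. Section 3 proves the upper bound, and Section 4 constructs the examples. Section 5 combines them and proves the divergence result. Section 6 concludes.

We write $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$ for null space and range, $e_i$ for a coordinate vector, and $\kappa(T)=\|T\|\|T^\dagger\|$. Constants hidden in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute.

## 2. The gLSQR algorithm with inexact inner solves

### 2.1. The algorithm and the problem class

Replacing $(A,b)$ by $(MA,Mb)$ changes neither $x^\dagger$ nor the iterates, so we take $M=I$. Let $\mathcal X$ be $\mathcal R(G)$ with the inner product $x^\top Gx'$, and let $\mathcal A:\mathcal X\to\mathbb R^m$, $x\mapsto Ax$. By [10, Lemma 3.3 and Theorem 3.4],
$$
\mathcal A^*=G^\dagger A^\top,\qquad x^\dagger=\mathcal A^\dagger b .
$$
Norms and inner products without subscripts are those of $\mathcal X$ and of Euclidean $\mathbb R^m$. We assume $x^\dagger\neq\mathbf0$ and put $r^\dagger=b-Ax^\dagger$. The orthogonal projector of $\mathcal X$ onto $\mathcal N(\mathcal A)^\perp$ is denoted by $\Pi$.

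Let $\mathcal C(\chi,\kappa,\mu)$ be the class of problems, of any dimensions, with
$$
\kappa(G)\le\chi,\qquad\kappa(\mathcal A)\le\kappa,\qquad\|r^\dagger\|\le\mu\|\mathcal A\|\|x^\dagger\|.
$$
For $0<\tau<1$ define
$$
\delta=\tau\sqrt\chi,\qquad\psi(t)=\min\{1,\sqrt t,\sqrt\kappa\,t\},\qquad\eta=\delta\kappa^{3/2}+\delta\kappa^2\psi(\mu), \tag{2.1}
$$
$$
\Lambda=\max\{1,\ln(1/\eta)\},\qquad E=\delta\kappa^{3/2}+\delta\kappa^2\psi(\mu)\Lambda . \tag{2.2}
$$
Then $\eta\le E\le\eta\Lambda$. The function $\psi$ is nondecreasing and subadditive, and $\psi(t)/t$ is nonincreasing. Also $\psi(t)\ge\min\{1,t\}$, and $\psi(t/2)\le\psi(t)/\sqrt2$ for $t\le1$.

A *run* of gLSQR with tolerance $\tau$ starts from $\beta_1u_1=b$, $v_0=\mathbf0$ and computes
$$
\alpha_kv_k=t_k-\beta_kv_{k-1},\qquad\beta_{k+1}u_{k+1}=\mathcal Av_k-\alpha_ku_k . \tag{2.3}
$$
Here $\alpha_k,\beta_k\ge0$ and $\|u_k\|=\|v_k\|=1$. The inner solution $t_k$ is any vector with
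$$
t_k\in\mathcal R(G),\qquad\|Gt_k-A^\top u_k\|_2\le\tau\|A^\top u_k\|_2 . \tag{2.4}
$$
Starting from $x_0=\mathbf0$, $w_1=v_1$, $\bar\phi_1=\beta_1$, $\bar\rho_1=\alpha_1$, the iterates are updated as in [10, 15]:
$$
\begin{gathered}
\rho_k=(\bar\rho_k^2+\beta_{k+1}^2)^{1/2},\quad c_k=\bar\rho_k/\rho_k,\quad s_k=\beta_{k+1}/\rho_k,\\
\bar\rho_{k+1}=-c_k\alpha_{k+1},\quad\phi_k=c_k\bar\phi_k,\quad\bar\phi_{k+1}=s_k\bar\phi_k,\\
x_k=x_{k-1}+(\phi_k/\rho_k)w_k,\quad w_{k+1}=v_{k+1}-(s_k\alpha_{k+1}/\rho_k)w_k .
\end{gathered} \tag{2.5}
$$
The run terminates at $x_k$ if $\alpha_{k+1}\beta_{k+1}=0$. In that case we take any unit vector for an undefined $u_{k+1}$ or $v_{k+1}$, so that the formulas remain meaningful at index $k+1$.

Put $f_k=t_k-\mathcal A^*u_k$. Comparing the 2-norm and the $G^\dagger$-norm on $\mathcal R(G)$, we obtain from (2.4)
$$
\|f_k\|\le\delta\|\mathcal A^*u_k\|. \tag{2.6}
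$$

### 2.2. Basic identities

The following quantities belong to step $k$, which starts from $x_{k-1}$:
$$
r_k=b-Ax_{k-1},\qquad q_k=\bar\phi_k\bar\rho_kv_k,\qquad a_k=\phi_k^2,\qquad\omega_k=\|q_k\|^{-2},
$$
$$
p_k=\sum_{i=1}^k\omega_iq_i,\qquad Q_k=\sum_{i=1}^k\omega_i .
$$
The number $\|q_k\|$ is the estimate of $\|\mathcal A^*r_k\|$ used in the stopping test of [10]. The run terminates at $x_k$ exactly when $q_{k+1}=\mathbf0$, and we then set $Q_{k+1}=\infty$.

The first lemma carries the LSQR identities of [15] over to the inexact process.

**Lemma 2.1.** *Define*
$$
\bar u_1=u_1,\quad\bar u_{k+1}=s_k\bar u_k-c_ku_{k+1},\qquad g_1=\beta_1f_1,\quad g_{k+1}=s_k^2g_k-s_k\phi_kf_{k+1}. \tag{2.7}
$$
*If $q_1,\dots,q_k\ne\mathbf0$, then*
$$
x_k=x_{k-1}+a_kp_k,\qquad a_k\omega_k=\rho_k^{-2},\qquad\bar\phi_k\mathcal Ap_k=\bar u_k+\frac{s_k}{c_k}u_{k+1}, \tag{2.8}
$$
*and for $i\le k+1$,*
$$
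r_i=\bar\phi_i\bar u_i,\qquad q_i=\mathcal A^*r_i+g_i . \tag{2.9}
$$

*Proof.* Dividing the recurrence for $w_k$ by $\bar\phi_k\bar\rho_k$ shows that $p_k=w_k/(\bar\phi_k\bar\rho_k)$. The first two identities follow from this and (2.5).

Induction using (2.3) gives $\mathcal Aw_k=\bar\rho_k\bar u_k+\beta_{k+1}u_{k+1}$, which is the third identity. Substituting it into $r_{k+1}=r_k-a_k\mathcal Ap_k$ gives $r_i=\bar\phi_i\bar u_i$ by induction.

Finally, put $\bar f_i=\bar\rho_iv_i-\mathcal A^*\bar u_i$. Then $\bar f_1=f_1$, and $s_i\bar\rho_i=c_i\beta_{i+1}$ yields $\bar f_{i+1}=s_i\bar f_i-c_if_{i+1}$. Hence $\bar\phi_i\bar f_i=g_i$. ∎

In particular,
$$
\langle q_{k+1},z^0\rangle=s_k^2\langle q_k,z^0\rangle\qquad\text{if }z^0\in\mathcal N(\mathcal A)\text{ and }f_{k+1}=\mathbf0. \tag{2.10}
$$

As in the rounding error analyses of Paige [13, 14] and of Strakoš and Tichý [17], we only use orthogonality between neighboring steps. Its loss is governed by the scalar
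$$
\vartheta_k=\sum_{i=1}^k\omega_i\langle q_i,g_i\rangle .
$$

**Lemma 2.2.** *Let $q_1,\dots,q_k\ne\mathbf0$. Then*
$$
\rho_k\le\|\mathcal A\|+4\sum_{i\le k}\|f_i\| . \tag{2.11}
$$
*If also $|\vartheta_i|\le\theta$ for all $i\le k$, then*
$$
\big|\|\bar u_{k+1}\|^2-1\big|\le2\theta,\qquad|\langle\mathcal Ap_k,r_k\rangle-1|\le3\theta,\qquad|\langle\mathcal Ap_k,r_{k+1}\rangle|\le3\theta . \tag{2.12}
$$

*Proof.* Let $\pi_0=0$ and $\pi_i=\alpha_i\beta_{i+1}\langle u_i,u_{i+1}\rangle$, so that $\|\mathcal Av_i\|^2=\alpha_i^2+\beta_{i+1}^2+2\pi_i$. Taking the inner product of $\mathcal A^*u_i+f_i=\alpha_iv_i+\beta_iv_{i-1}$ with $\alpha_iv_i-\beta_iv_{i-1}$ gives
$$
\pi_i-\pi_{i-1}=-\langle f_i,\alpha_iv_i-\beta_iv_{i-1}\rangle .
$$
Thus $\Gamma=\max_{i\le k}(\alpha_i^2+\beta_{i+1}^2)^{1/2}$ satisfies $\Gamma^2\le\|\mathcal A\|^2+4\Gamma\sum_{i\le k}\|f_i\|$. Since $\rho_k\le\Gamma$, this proves (2.11).

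Next put $\nu_i=\|\bar u_i\|^2-1$, $\vartheta'_0=0$ and $\vartheta'_i=-(s_i/c_i)\langle\bar u_i,u_{i+1}\rangle$. Lemma 2.1 gives
$$
\nu_{i+1}=s_i^2\nu_i+2c_i^2\vartheta_i',\qquad\langle\mathcal Ap_i,r_i\rangle=1+\nu_i-\vartheta_i',\qquad\langle\mathcal Ap_i,r_{i+1}\rangle=\nu_{i+1}-\vartheta_i' .
$$
On the other hand,
$$
\langle\mathcal Ap_i,r_i\rangle=\langle\mathcal Ap_{i-1},r_i\rangle+\omega_i\langle q_i,q_i-g_i\rangle .
$$
Comparing these shows that $\vartheta'_i=\vartheta'_{i-1}+\omega_i\langle q_i,g_i\rangle$, so $\vartheta'_i=\vartheta_i$. As $\nu_1=0$, we get $|\nu_i|\le2\theta$ for $i\le k+1$, and (2.12) follows. ∎

## 3. Upper bound and stopping rule

**Theorem 3.1.** *There are absolute constants $\eta_0>0$ and $C_1\ge1$ with the following property. Suppose $\eta\le\eta_0$ and $C_1E\le\varepsilon\le1$. For any run on a problem in $\mathcal C(\chi,\kappa,\mu)$, let $K\ge0$ be the first index with*
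$$
Q_{K+1}^{-1/2}<\frac{\varepsilon\,\|\mathcal A\|^2\|x^\dagger\|}{3\kappa^2}. \tag{3.1}
$$
*Then $K$ exists, $K=O(\kappa\Lambda)$, and $\|x_K-x^\dagger\|\le2\varepsilon\|x^\dagger\|$.*

The proof uses only (2.3), (2.5) and (2.6), which are invariant under scaling of $\mathcal A$ and $b$. In this section we therefore assume $\|\mathcal A\|=\|x^\dagger\|=1$. Put
$$
z_k=\Pi(x^\dagger-x_{k-1}),\qquad S_k=\|\mathcal Az_k\|^2,\qquad\sigma_k=\max\{\sqrt{S_k},\varepsilon/\kappa\}.
$$
Then $S_1\le1$, $z_{k+1}=z_k-a_k\Pi p_k$ and $\mathcal A^*r_k=\mathcal A^*\mathcal Az_k$. Moreover,
$$
\|r_k\|^2=\|r^\dagger\|^2+S_k,\qquad\|z_k\|\le\kappa\sqrt{S_k},\qquad\|q_k\|\ge\sqrt{S_k}/\kappa-\|g_k\| . \tag{3.2}
$$

Let $\theta=\theta_0/\Lambda$, where $\theta_0\le1/12$ is an absolute constant fixed in the next lemma. Call an integer $K\ge0$ *regular* if
$$
Q_K\le9\kappa^4/\varepsilon^2,\qquad4K\delta\le1,\qquad|\vartheta_k|\le\theta\ \text{ and }\ \kappa\|g_k\|\le\theta\sigma_k\quad(1\le k\le K).
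$$
Zero is regular, and so is every nonnegative integer below a regular one. We first derive consequences of regularity, and then show that it persists until (3.1) holds.

### 3.1. Convergence on regular steps

**Lemma 3.2.** *If $\theta_0$ is sufficiently small and $K$ is regular, then for $1\le k\le K$:*

1. *$a_k/2\le S_k-S_{k+1}\le2a_k$ and $\|p_k\|^2\le2Q_k$;*
2. *if $\sqrt{S_k}>\varepsilon/\kappa$, then $\sum_{i\le k}\omega_iS_i^2\le2$ and $Q_kS_k\le4\kappa^2$.*

*Consequently, $Q_k\sigma_k^2\le9\kappa^2$ for $1\le k\le K$.*

*Proof.* The last assertion follows from part 2 if $\sqrt{S_k}>\varepsilon/\kappa$, and from regularity otherwise. We prove the two parts by induction on $K$, so we may assume them for $k<K$.

*Step 1: part 1.* By (2.12),
$$
S_k-S_{k+1}=a_k\langle\mathcal Ap_k,r_k+r_{k+1}\rangle\in[1-6\theta,1+6\theta]\,a_k . \tag{3.3}
$$
In particular, $S_k$ and $\sigma_k$ are nonincreasing for $k\le K+1$. The induction hypothesis and regularity give $\|p_{k-1}\|\|g_k\|\le5\theta$ for $k\le K$. Hence (2.9) and (2.12) imply
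$$
|\langle p_{k-1},q_k\rangle|\le8\theta,\qquad|\langle\Pi p_{k-1},q_k\rangle|\le8\theta . \tag{3.4}
$$
Therefore $\|p_k\|^2-\|p_{k-1}\|^2=(1+O(\theta))\omega_k$, and part 1 follows.

*Step 2: the first bound in part 2.* Assume $\sqrt{S_K}>\varepsilon/\kappa$, so that $\sigma_k=\sqrt{S_k}$ for all $k\le K$. By (3.2), $\|q_k\|\ge(1-\theta)\sqrt{S_k}/\kappa$, and so
$$
\|(I-\Pi)q_k\|\le\|g_k\|\le2\theta\|q_k\|.
$$
Together with (3.4) and $\langle z_k,q_k\rangle=S_k+\langle z_k,g_k\rangle$, this gives
$$
\omega_k\|\Pi q_k\|^2=1+O(\theta),\qquad\|\Pi p_k\|^2=(1+O(\theta))Q_k,\qquad\langle z_k,q_k\rangle=(1+O(\theta))S_k . \tag{3.5}
$$

Let $T_k=S_K+\sum_{i=k}^{K-1}a_i$. By (3.3), $T_k=(1+O(\theta))S_k$. Define
$$
y_0=x^\dagger,\qquad y_k=z_k-T_k\Pi p_k .
$$
With exact solves, $y_k$ is the error of the best approximation to $x^\dagger$ from the Krylov subspace; compare [6, Section 6]. In general,
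$$
y_{k-1}=z_k-T_k\Pi p_{k-1},\qquad y_k=y_{k-1}-T_k\omega_k\Pi q_k .
$$
By (3.4) and (3.5),
$$
\langle y_{k-1},q_k\rangle=(1+O(\theta))S_k,\qquad\langle y_k,q_k\rangle=O(\theta)S_k .
$$
It follows that
$$
\|y_{k-1}\|^2-\|y_k\|^2=T_k\omega_k\langle y_{k-1}+y_k,q_k\rangle=(1+O(\theta))\,\omega_kS_k^2 .
$$
Summing and using $\|y_0\|=1$ gives $\sum_{k\le K}\omega_kS_k^2\le2$.

*Step 3: the second bound in part 2.* The same relations give
$$
\langle y_k,p_k\rangle-\langle y_{k-1},p_{k-1}\rangle=\omega_k\langle y_k,q_k\rangle-T_k\omega_k\langle q_k,\Pi p_{k-1}\rangle=O(\theta)\,\omega_kS_k .
$$
We claim that $\sum_{k\le K}\omega_kS_k=O(\kappa^2\Lambda)$. The terms with $S_k>\kappa^{-2}$ contribute at most $2\kappa^2$ by Step 2. The term $k=K$ is $O(\kappa^2)$ by the lower bound on $\|q_K\|$. Since $\varepsilon\ge\eta$, the other terms fall into $O(\Lambda)$ groups in which $S_k$ varies by at most a factor two. A group with last index $l<K$ contributes at most $2S_lQ_l\le8\kappa^2$. This proves the claim.

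Thus $|\langle y_K,p_K\rangle|=O(\theta_0\kappa^2)$. Now
$$
T_K\|\Pi p_K\|^2=\langle z_K,\Pi p_K\rangle-\langle y_K,p_K\rangle .
$$
By (3.2) and (3.5), the number $X=(Q_KS_K)^{1/2}/\kappa$ therefore satisfies $X^2\le(1+O(\theta))X+O(\theta_0)$. For small $\theta_0$ this implies $X\le2$. The hidden constants depend only on the explicit constants in the induction hypothesis, so one choice of $\theta_0$ serves for all $K$. ∎

### 3.2. Accumulation of the inner errors

For a regular $K$ and $0\le j\le\log_2(\kappa/\varepsilon)$, define
$$
I_j=\{k\le K:\ 2^{-j-1}<\sigma_k\le2^{-j}\},\qquad m_j=\min\{2^j,\kappa\}.
$$
These sets partition $\{1,\dots,K\}$ into intervals, some possibly empty. We have $\psi(2^{-j})=2^{-j}\sqrt{m_j}$. Summing geometric series and using $\varepsilon\ge\eta$ gives
$$
\sum_jm_j^{s}=O(\kappa^s\Lambda)\ \ (1\le s\le2),\qquad\sum_j2^jm_j\le\frac{2\kappa^2}\varepsilon,\qquad\sum_j2^{-j}m_j^{5/2}=O(\kappa^{3/2}). \tag{3.6}
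$$

**Lemma 3.3.** *Let $K$ be regular. Then $Q_k=O(4^jm_j^2)$ for $k\in I_j$, and*
$$
|I_j|=O(m_j),\qquad\sum_{k\in I_j}\sqrt{a_k}=O(\psi(2^{-j})). \tag{3.7}
$$
*In particular, $K=O(\kappa\Lambda)$. Moreover,*
$$
\|g_k\|=O(\delta)\big(\psi(\mu)+\psi(\sigma_k)\big)\qquad(k\le K+1). \tag{3.8}
$$

*Proof.* For $k\in I_j$, Lemma 3.2 gives $Q_k\le36\kappa^24^j$. If $2^{j+1}\le\kappa$, then $\sigma_k>\varepsilon/\kappa$, and the lemma also gives $Q_k\le2/S_k^2\le32\cdot16^j$. Hence $Q_k=O(4^jm_j^2)$.

By Lemma 3.2, $\sum_{I_j}a_k\le2\cdot4^{-j}$. By (2.11) and regularity, $\rho_k\le2$, so $1\le2\sqrt{a_k\omega_k}$. The Cauchy–Schwarz inequality now gives
$$
|I_j|\le2\Big(\sum_{I_j}a_k\sum_{I_j}\omega_k\Big)^{1/2}=O(m_j),
$$
and a second application gives the other bound in (3.7).

To prove (3.8), unroll (2.7) as $g_k=\sum_{i\le k}\gamma_i\hat f_i$, where
$$
\hat f_1=\beta_1f_1,\qquad\hat f_i=-s_{i-1}\phi_{i-1}f_i\ \ (i\ge2),\qquad\gamma_i=\prod_{l=i}^{k-1}s_l^2\le1 .
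$$
For $i<k$ we have $\gamma_i=(\bar\phi_k/\bar\phi_i)^2$. By (2.6),
$$
\|\hat f_1\|\le\delta\min\{1,\bar\phi_1\},\qquad\|\hat f_i\|\le\delta\min\{\sqrt{a_{i-1}},\bar\phi_i\}\ \ (i\ge2),
$$
and $a_{i-1}\le2$. By (2.9), (2.12) and (3.2),
$$
\sqrt{S_i}/2\le\bar\phi_i\le2(\mu+\sigma_i)\qquad(i\le K+1).
$$
Put $R=\mu+\sigma_k$, and let $l\le k$ be the first index with $\sigma_l\le R$. We split the sum into three parts.

- The terms $i>l$ contribute at most $\delta\sum_{i=l}^{k-1}\sqrt{a_i}$. By (3.7), this is $O(\delta)\sum_{2^{-j}<2R}\psi(2^{-j})=O(\delta\psi(R))$.
- The term $i=l$ is $O(\delta)\min\{1,R\}=O(\delta\psi(R))$, because $\bar\phi_l\le4R$.
- If $i<l$ and $i\in I_j$, then $\sigma_i=\sqrt{S_i}>R>\mu$. Hence $\bar\phi_i\asymp2^{-j}$ and $\gamma_i=O(4^jR^2)$. Bound $\|\hat f_i\|$ by $\delta\bar\phi_i$ for the first index of $I_j$, and by $\delta\sqrt{a_{i-1}}$ for the others. These terms then contribute
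$$
O(\delta R^2)\sum_{2^{-j}>R}4^j\psi(2^{-j})=O(\delta R\,\psi(R))\sum_{2^{-j}>R}2^j=O(\delta\psi(R)).
$$

Subadditivity of $\psi$ gives (3.8). ∎

*Proof of Theorem 3.1.* Put
$$
D=\delta\kappa^2\psi(\mu)/\varepsilon+\delta\kappa^{3/2}\Lambda .
$$
Since $D\Lambda\le1/C_1+\eta\Lambda^2$, we can choose $C_1$ and $\eta_0$ so that each of the finitely many $O(D)$ terms below is at most $\theta$.

*Step 1: regularity persists.* Let $K$ be any regular index. By (3.8) and $\sigma_{K+1}\ge\varepsilon/\kappa$,
$$
\kappa\|g_{K+1}\|/\sigma_{K+1}=O(D)\le\theta . \tag{3.9}
$$
Also $4(K+1)\delta=O(\delta\kappa\Lambda)=O(D)\le1$.

Suppose that $Q_{K+1}\le9\kappa^4/\varepsilon^2$. Then $\sqrt{\omega_{K+1}}\le3\kappa/\sigma_{K+1}$. This is immediate if $\sigma_{K+1}=\varepsilon/\kappa$, and otherwise follows from (3.2) and (3.9). With Lemma 3.2 we obtain $\|p_{K+1}\|=O(\kappa/\sigma_{K+1})$, so $\|g_{K+1}\|\|p_{K+1}\|=O(D)$.

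Summation by parts gives
$$
\vartheta_{K+1}=\langle g_{K+1},p_{K+1}\rangle-\sum_{k\le K}\langle g_{k+1}-g_k,p_k\rangle .
$$
From (2.7),
$$
\|g_{k+1}-g_k\|\le c_k^2\|g_k\|+\delta\sqrt{a_k}\le\|g_k\|-\|g_{k+1}\|+2\delta\sqrt{a_k}.
$$
By telescoping and Lemma 3.3, the sum of these bounds over $I_j$ is $O(\delta)(\psi(\mu)+\psi(2^{-j}))$. On $I_j$ we have $\|p_k\|=O(2^jm_j)$. Hence (3.6) yields
$$
|\vartheta_{K+1}|=O(D)+O(\delta)\sum_j\big(2^jm_j\psi(\mu)+m_j^{3/2}\big)=O(D)\le\theta .
$$
Thus $K+1$ is regular.

By induction, every $K$ with $Q_K\le9\kappa^4/\varepsilon^2$ is regular and is $O(\kappa\Lambda)$. From now on $K$ is the largest of them, which is the index defined by (3.1).

*Step 2: the error in $\mathcal N(\mathcal A)^\perp$.* Suppose $\sqrt{S_{K+1}}>\varepsilon/\kappa$. Lemma 3.2 gives $Q_K\le4\kappa^4/\varepsilon^2$, while (3.2) and (3.9) give $\omega_{K+1}\le4\kappa^4/\varepsilon^2$. This contradicts the maximality of $K$. Therefore
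$$
\|\Pi(x^\dagger-x_K)\|\le\kappa\sqrt{S_{K+1}}\le\varepsilon .
$$

*Step 3: the error in $\mathcal N(\mathcal A)$.* By Lemma 2.1,
$$
(I-\Pi)x_K=\sum_{k\le K}\omega_k\Big(\sum_{i=k}^Ka_i\Big)(I-\Pi)g_k .
$$
The inner sum is at most $2S_k$, and $\sum_{I_j}\omega_kS_k=O(m_j^2)$. By (3.8) and (3.6),
$$
\|(I-\Pi)x_K\|=O(\delta)\sum_j\big(m_j^2\psi(\mu)+2^{-j}m_j^{5/2}\big)=O(E).
$$
The hidden constant does not depend on $C_1$, so this is at most $\varepsilon$ when $C_1$ is large enough. Since $(I-\Pi)x^\dagger=\mathbf0$, the theorem follows. ∎

## 4. Examples attaining the bound

Throughout this section $\chi\ge3$, $\kappa\ge6$ and $N=\lfloor\kappa/3\rfloor\ge2$. The problems have $n+1$ unknowns.

### 4.1. A general construction

Banded matrices on which a Krylov method generates coordinate vectors are a standard source of lower bounds; see, e.g., [12, Section 2.1]. We border such a matrix with one null direction. Its coupling to the other directions is too weak for any single inner solve to detect, but its effect on $x^\dagger$ is large.

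**Lemma 4.1.** *Let $B\in\mathbb R^{(n+1)\times n}$ be lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_n>0$ and subdiagonal $\beta_2,\dots,\beta_n>0$, $\beta_{n+1}\ge0$. Let $b=\beta_1e_1$ with $\beta_1>0$, and let $y=B^\dagger b$. Suppose that $h\in\mathbb R^n$ satisfies*
$$
\|h\|_2\le\tfrac12,\qquad(-1)^{i-1}h_i\ge0,\qquad|e_i^\top Bh|\le\tfrac\delta2\|B^\top e_i\|_2\quad(1\le i\le n). \tag{4.1}
$$
*Then there is a GLS problem with*
$$
\kappa(G)\le\chi,\qquad\kappa(\mathcal A)\le\frac2{\sqrt3}\kappa(B),\qquad\frac{\|r^\dagger\|_2}{\|\mathcal A\|\|x^\dagger\|_G}\le\frac2{\sqrt3}\frac{\|b-By\|_2}{\|B\|_2\|y\|_2},
$$
*and a run in which every iterate satisfies*
$$
\frac{\|x_k-x^\dagger\|_G}{\|x^\dagger\|_G}\ge\frac{h^\top y}{\sqrt2\,\|y\|_2}. \tag{4.2}
$$
*The first $n$ inner solutions are those of CG, started at zero and stopped by (2.4). Any later ones are exact. If $\beta_{n+1}=0$, the run terminates at $x_n$ with $Ax_n=b$.*

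*Proof.* The statement is invariant under scaling of $B$, so assume $\|B\|_2=1/2$. Put $\gamma=\sqrt{3/\chi}\le1$ and $Z=\operatorname{diag}(I_n,\gamma)$, and define
$$
A=\begin{pmatrix}B&\mathbf0\end{pmatrix},\qquad G_0=\begin{pmatrix}I_n&h\\h^\top&1\end{pmatrix},\qquad G=ZG_0Z .
$$
The eigenvalues of $G_0$ lie in $[1/2,3/2]$, so $\kappa(G)\le\chi$. The matrix $G-A^\top A=Z(G_0-A^\top A)Z$ is positive definite, and we let $L$ be its square root.

We have $\mathcal A\mathcal A^*=B(I-hh^\top)^{-1}B^\top$, and the middle factor has eigenvalues in $[1,4/3]$. This gives the bound on $\kappa(\mathcal A)$ and $\|\mathcal A\|\ge\|B\|_2$. The least squares solution that is $G$-orthogonal to $\mathcal N(A)=\operatorname{span}\{e_{n+1}\}$ is
$$
x^\dagger=\begin{pmatrix}y\\-h^\top y/\gamma\end{pmatrix},\qquad\|x^\dagger\|_G^2=\|y\|_2^2-(h^\top y)^2\in[\tfrac34,1]\,\|y\|_2^2 . \tag{4.3}
$$
The residual bound follows.

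For $i\le n$, let $t_i=A^\top e_i$. Its last coordinate vanishes, so $t_i^\top Gt_i=t_i^\top t_i$. Thus $t_i$ is the first CG iterate for the system $Gt=A^\top e_i$. Its residual has norm
$$
\gamma|e_i^\top Bh|\le\tau\|A^\top e_i\|_2,
$$
so CG stops there. By induction in (2.3), these inner solutions give $u_i=e_i$ and $v_i=e_i$ for $i\le n$, and they reproduce the entries of $B$.

Hence $x_0,\dots,x_n$ are the LSQR iterates for $(B,b)$ with a zero appended, and $x_n=(y^\top,0)^\top$. For $k\le n$, comparing last coordinates gives
$$
\|x_k-x^\dagger\|_G^2\ge\tfrac12\|Z(x_k-x^\dagger)\|_2^2\ge\tfrac12(h^\top y)^2,
$$
which proves (4.2). If $\beta_{n+1}=0$, the run ends here and $By=b$.

Otherwise continue with exact solves. The vector $z^0=e_{n+1}/\gamma\in\mathcal N(\mathcal A)$ has unit $G$-norm, and $\langle e_i,z^0\rangle_G=h_i$ for $i\le n$. Since $\bar\rho_i$ has sign $(-1)^{i-1}$, we have $\langle q_i,z^0\rangle_G\ge0$ for $i\le n$. By (2.10), this remains true for all later $i$. By (2.8), $\langle x_k,z^0\rangle_G$ is therefore nondecreasing. For $k>n$ we conclude that
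$$
\|x_k-x^\dagger\|_G\ge\langle x_k,z^0\rangle_G\ge\langle x_n,z^0\rangle_G=h^\top y .\qquad∎
$$

### 4.2. A consistent problem

**Theorem 4.2.** *There is a problem in $\mathcal C(\chi,\kappa,0)$ on which gLSQR, with CG as the inner solver, terminates with zero residual, although every iterate has relative $G$-norm error at least*
$$
\frac{\min\{1,\delta N^{3/2}\}}{4\sqrt2}.
$$

*Proof.* In Lemma 4.1 take $n=N$, $\alpha_i=\beta_i=1$ for $i\le N$, and $\beta_{N+1}=0$. Then $y_i=(-1)^{i-1}$ and $By=b$. Also $\|B\|_2\le2$, and a finite Neumann series gives $\|B^\dagger\|_2\le N$. Hence $\kappa(\mathcal A)\le4N/\sqrt3\le\kappa$.

Let $\zeta=\frac12\min\{\delta,N^{-3/2}\}$ and $h_i=(-1)^{i-1}\zeta i$. Then $\|h\|_2\le1/2$ and $|e_i^\top Bh|=\zeta$ for $i\le N$, so (4.1) holds. Finally, $h^\top y/\|y\|_2\ge\zeta N^{3/2}/2$. ∎

For example, take $\chi=3$, $N=10^4$ and $\tau=10^{-6}$. Then $\kappa(G)\le3$ and the final residual is exactly zero, but the relative error exceeds $17\%$. The vectors $u_i$ and $v_i$ of this run are exactly orthonormal, so reorthogonalization would not change it.

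### 4.3. An inconsistent problem

**Theorem 4.3.** *If $\mu>0$ and $\eta\le1/8$, there are a problem in $\mathcal C(\chi,\kappa,\mu)$ and a run in which every iterate has relative $G$-norm error $\gtrsim\delta\kappa^2\psi(\mu)\Lambda$.*

*Proof.* Put
$$
\ell=\min\{N-1,\lceil1/\mu\rceil\},\qquad\varrho=1-\frac1N,\qquad H=\Big\lfloor\log_4\frac1{2\eta}\Big\rfloor,\qquad n=\ell+1+NH .
$$
Then $H\ge1$ and $H\gtrsim\Lambda$. We will use $\varrho^N\ge1/4$ and $\sum_{j\ge0}\varrho^{2j}\le N$. Define the weights
$$
\xi_1=\tfrac13\min\{1,\mu\sqrt\ell\},\qquad\xi_2=\dots=\xi_{\ell+2}=1,\qquad\xi_{\ell+2+j}=(\ell/N)^{3/2}\varrho^j\quad(1\le j\le NH).
$$
With $d_i=\min\{\xi_i,\xi_{i+1}\}$, the data for Lemma 4.1 are $b=e_1/\xi_1$ and
$$
\alpha_i=\frac{d_i}{\xi_i},\qquad\beta_{i+1}=\frac{d_i}{\xi_{i+1}},\qquad h_i=(-1)^{i-1}\frac{\delta\min\{i-1,\ell\}}{2d_i}\qquad(1\le i\le n).
$$

*Step 1: the condition number.* The entries of $B$ lie in $[0,1]$ and $\alpha_1=1$, so $1\le\|B\|_2\le2$. Deleting row $\ell+2$ leaves two square diagonal blocks. The first has order $\ell+1\le N$ and is unit lower bidiagonal with subdiagonal entries at most one. The second is unit upper bidiagonal with superdiagonal entries $\varrho$. By Neumann series, both inverses have norm at most $N$. Hence $\kappa(B)\le2N$ and $\kappa(\mathcal A)\le\kappa$.

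*Step 2: the solution and the residual.* Let $W=\sum_i\xi_i^2$ and $R_i=\sum_{j>i}\xi_j^2$. The weights after position $\ell+2$ contribute at most $\ell^3/N^2\le\ell$ to $W$, so $\ell\le W\le4\ell$. We claim that
$$
y_i=(-1)^{i-1}\frac{R_i}{Wd_i}.
$$
Indeed, for this vector $(b-By)_i=(-1)^{i-1}\xi_i/W$, and $\alpha_i\xi_i=\beta_{i+1}\xi_{i+1}$ shows that $B^\top(b-By)=\mathbf0$.

It follows that $\|b-By\|_2=W^{-1/2}\le\ell^{-1/2}$ and $\|y\|_2\ge y_1\ge1/(2\xi_1)$. The relative residual of the GLS problem is therefore at most $4\xi_1/\sqrt{3\ell}\le\mu$.

We also have $y_1\le1/\xi_1$, and $|y_i|\le1$ for $2\le i\le\ell+1$. For $i\ge\ell+2$, the bound $R_i\le Nd_i^2$ gives $|y_i|\le Nd_i/\ell$, and the squares of these entries sum to at most $\ell$. Thus $\|y\|_2^2\le\xi_1^{-2}+2\ell$. Since
$$
\min\{N-1,1/\mu\}\le\ell\le2\max\{1,1/\mu\},
$$
both $\xi_1$ and $\ell^{-1/2}$ are $\gtrsim\psi(\mu)$. Consequently,
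$$
1/\|y\|_2\gtrsim\psi(\mu). \tag{4.4}
$$

*Step 3: condition (4.1).* For $2\le i\le\ell+1$ we have $|e_i^\top Bh|=\delta/2$ and $\alpha_i=1$. For all other $i\le n$ we have $e_i^\top Bh=0$. It remains to bound $\|h\|_2$.

If $\ell=N-1$, then $N^2/\sqrt\ell\le\kappa^{3/2}$. Otherwise $\ell=\lceil1/\mu\rceil$ and $\mu>1/\kappa$, so $\ell^{-1/2}\le\psi(\mu)$. In both cases $\delta N^2/\sqrt\ell\le\eta$. Therefore
$$
\|h\|_2^2\le\frac{\delta^2}4\Big(\ell^3+\frac{N^4}\ell\varrho^{-2NH}\Big)\le\frac{\eta^216^H}2\le\frac18 .
$$

*Step 4: the error.* Every product $h_iy_i$ is nonnegative. Keeping those with $i\ge\ell+2$ gives
$$
h^\top y\ge\frac{\delta\ell}{2W}\sum_{i\ge\ell+2}\frac{R_i}{d_i^2}\ge\frac\delta8\sum_{j=0}^{NH-1}(NH-j)\varrho^{2j}\ge\frac{\delta N^2H}{128}.
$$
The last inequality uses only $0\le j\le N/2$, where each summand is at least $NH/8$. Now apply (4.2) and (4.4). ∎

## 5. Attainable accuracy and divergence

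Define the worst-case attainable accuracy by
$$
\mathcal E(\tau,\chi,\kappa,\mu)=\sup\ \inf_{k\ge0}\frac{\|x_k-x^\dagger\|_G}{\|x^\dagger\|_G}.
$$
The supremum is over all problems in $\mathcal C(\chi,\kappa,\mu)$ and all runs with tolerance $\tau$. The infimum is over the iterates of the run.

**Theorem 5.1.** *For all $0<\tau<1$, $\chi\ge3$, $\kappa\ge6$ and $\mu\ge0$,*
$$
\mathcal E(\tau,\chi,\kappa,\mu)\asymp\min\Big\{1,\ \tau\sqrt\chi\,\Big(\kappa^{3/2}+\kappa^2\min\{1,\sqrt\mu,\sqrt\kappa\,\mu\}\,\Lambda\Big)\Big\}.
$$

*Proof.* The right-hand side is $\min\{1,E\}$. The iterate $x_0=\mathbf0$ shows that $\mathcal E\le1$. Decrease $\eta_0$, if necessary, so that $C_1\eta\Lambda\le1$ whenever $\eta\le\eta_0$. For such $\eta$, Theorem 3.1 with $\varepsilon=C_1E$ gives $\mathcal E\le2C_1E$. For $\eta>\eta_0$ we have $\mathcal E\le1\le E/\eta_0$.

If $\eta\le1/8$, Theorems 4.2 and 4.3 give $\mathcal E\gtrsim E$. If $\eta>1/8$, decrease $\tau$ until $\eta=1/8$. Every run with the smaller tolerance is also a run with the original one, so $\mathcal E\gtrsim1$. ∎

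For consistent problems we also obtain the sharp order in the Euclidean norm.

**Corollary 5.2.** *For $0<\tau<1$, $\chi\ge3$ and $\kappa\ge6$, the worst-case attainable relative 2-norm error over $\mathcal C(\chi,\kappa,0)$ is $\asymp\min\{1,\tau\chi\kappa^{3/2}\}$.*

*Proof.* On $\mathcal R(G)$, relative errors in the two norms differ by a factor of at most $\sqrt\chi$. Together with Theorem 5.1 and $x_0=\mathbf0$, this gives the upper bound.

In the example of Theorem 4.2, every iterate has last coordinate zero. By (4.3), its relative 2-norm error is at least $X/\sqrt{1+X^2}$, where
$$
X=\frac{h^\top y}{\gamma\|y\|_2}\gtrsim\sqrt\chi\,\min\{1,\delta\kappa^{3/2}\}.\qquad∎
$$

The infimum in the definition of $\mathcal E$ cannot be replaced by a limit. The next result shows that the iteration may have to be stopped even if only one inner solve is inexact. A related divergence of CG on perturbed singular systems was described by Kaasschieter [8].

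**Theorem 5.3.** *Let $b\notin\mathcal R(A)$. Suppose that a run has $q_l\notin\mathcal N(\mathcal A)^\perp$ for some $l$, and that $f_k=\mathbf0$ for all $k>l$. Then the run never terminates and $\|x_k\|\to\infty$. If $\mathcal N(\mathcal A)\ne\{\mathbf0\}$, such a run exists with $l=1$ for every $\tau>0$.*

*Proof.* Choose a unit vector $z^0\in\mathcal N(\mathcal A)$ with $\langle q_l,z^0\rangle>0$. By (2.10), there is a constant $\lambda>0$ with $\langle q_k,z^0\rangle=\lambda\bar\phi_k^2$ for $k\ge l$.

From (2.7) and the Cauchy–Schwarz inequality, $\|\bar u_{k+1}\|^2\le\|\bar u_k\|^2+1$. Hence (2.9) gives $\bar\phi_k^2\ge\|r^\dagger\|^2/k>0$, and no $q_k$ vanishes. By (2.11), all $\rho_k$ are bounded by a constant $\Gamma$.

For $k\ge l$,
$$
\langle p_k-p_{k-1},z^0\rangle=\lambda/\bar\rho_k^{\,2}\ge\lambda/\Gamma^2 .
$$
Thus $\langle p_{k-1},z^0\rangle\ge0$ for all large $k$. For these $k$, (2.8) yields
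$$
\langle x_k-x_{k-1},z^0\rangle\ge a_k\omega_k\langle q_k,z^0\rangle\ge\frac{\lambda\|r^\dagger\|^2}{\Gamma^2k}.
$$
The sum of these increments diverges. For the last assertion, take $f_1$ to be a sufficiently small nonzero element of $\mathcal N(\mathcal A)$. ∎

## 6. Conclusion

We have determined the worst-case attainable accuracy of gLSQR with a fixed inner tolerance, up to absolute constants and in otherwise exact arithmetic. The dependence on $\kappa(G)$ suggested in [10] is present, with exponent $1/2$ in the $G$-norm. The error also depends on $\kappa(\mathcal A)$, with exponent $3/2$ for consistent problems and $2$ for arbitrary right-hand sides. Inconsistent problems add an unavoidable logarithmic factor and can make the iterates diverge.

The lower bounds apply to gLSQR under condition (2.4). They leave room for better behavior on particular problems, with particular inner solvers, or with outer iterations that correct the error in $\mathcal N(\mathcal A)$.
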